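# When Sinks Suffice: A Short Proof of Markov Equivalence under Selection and Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit causal discovery from experiments whose subjects are selected before they are treated. Dai et al. (2025) model such experiments by interventional twin graphs. Their main theorem says that two models are Markov equivalent exactly when their maximal ancestral graphs (MAGs) share adjacencies and v-structures. Their proof constructs these MAGs by case analysis and then appeals to the general equivalence theorem for MAGs. We give a direct proof in three short lemmas, whose only outside ingredient is the moralization criterion for d-separation. It uses no equivalence theorem, no m-separation and no discriminating paths. The same lemmas lead to a proof that their algorithm, CDIS, is sound.

## 1 Introduction

Two DAGs encode the same conditional independencies (CIs) exactly when they share adjacencies and v-structures (Verma and Pearl, 1990; Frydenberg, 1990). With latent and selection variables this test is insufficient, and longer paths must be compared as well (Spirtes and Richardson, 1997; Zhao et al., 2005; Ali et al., 2009). We review the relevant argument in §2.1 and other work in Appendix C.

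Interventional twin graphs contain both kinds of hidden variable. Nevertheless, Dai et al. (2025, Theorem 2) show that the simple test is correct for them. Their proof, the only earlier one we know, starts from the general criterion and shows that its extra condition is redundant. Can the simple test be reached directly? It can, by looking at one childless vertex at a time.

**Contributions:** We identify the property of twin graphs that makes the simple test correct (§2). From it we prove the equivalence theorem in full, for arbitrary DAGs, selection structures and targets (§3). We then derive the soundness of CDIS (§4). Both theorems are due to Dai et al.; our contribution is their proofs.

## 2 Motivation

We first recall the existing proof (§2.1), then show how the simple test can fail (§2.2) and why twin graphs avoid this failure (§2.3).

### 2.1 Revisiting the Existing Proof

The argument of Dai et al. has three layers.

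1. Their Lemmas 3–6 determine each adjacency and orientation in the MAG of a twin graph.
2. Two general theorems are imported. A MAG represents the observable d-separations of its DAG (Richardson and Spirtes, 2002). Two MAGs are equivalent exactly when they share adjacencies, v-structures and colliders on common discriminating paths (Spirtes and Richardson, 1997).
3. A further case analysis shows that the last of these conditions always holds.

The passage from local agreement to agreement on all d-separations takes place inside the imported theorems. Here it is proved by deleting one vertex from a minimal set.

### 2.2 How the Simple Test Fails in General

**Example 1.** This example is standard (see Ali et al., 2009). Start from $x\to q\leftrightarrow b$ and $q\to y$, and add either $b\leftrightarrow y$ or $b\to y$. The two MAGs share adjacencies and v-structures. Yet $\{q\}$ separates $x$ from $y$ only in the first. ∎

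### 2.3 Why It Does Not Fail for Twin Graphs

In the first graph of Example 1, the childless vertex $y$ depends on its non-neighbor $x$ given all other vertices. This cannot happen in a twin graph. Any two latent vertices that selection ties together are already tied before an observed variable is conditioned on, and further conditioning ties no others. We will see that a childless vertex then reaches only its own neighbors through latent vertices.

## 3 Markov Equivalence under Selection and Intervention

We define the model (§3.1), describe its d-separations (§3.2), and derive the criterion (§3.3). All proofs are in Appendix A.

Let $\mathcal G$ be a DAG on $[D]\cup S$, where the selection vertices $S$ have no children. Every vertex counts as its own ancestor and descendant. Given a target $I\subseteq[D]$, an index $i\in[D]$ is *affected* if $i\in\operatorname{de}_{\mathcal G}(I)$, and *ancestrally selected* if $i\in\operatorname{an}_{\mathcal G}(S)$. Let $R$ be the set of indices that are both. We write $W-v$ for $W\setminus\{v\}$.

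### 3.1 The Graphical Model

**Definition 1 (Twin graph; Dai et al., 2025).** The DAG $\mathcal G^{(I)}$ has *observed* vertices $O=\{\zeta,X_1,\dots,X_D\}$, *latent* vertices $X_i^*,\epsilon_i$ for each affected $i$, and a copy $S^*$ of the selection vertices. Put $\tilde X_i=X_i^*$ if $i$ is affected, and $\tilde X_i=X_i$ otherwise. The edges are:

- $X_i\to X_j$ and $\tilde X_i\to\tilde X_j$ for each $i\to j$ in $\mathcal G$ with $i,j\in[D]$;
- $\tilde X_i\to S_t^*$ for each $i\to S_t$ in $\mathcal G$;
- $X_i\leftarrow\epsilon_i\to X_i^*$ for each affected $i$;
- $\zeta\to X_i$ for each $i\in I$.

The *closure* of $Y\subseteq O$ is $\operatorname{cl}(Y)=O\cap\operatorname{an}(Y\cup S^*)$, with ancestors taken in the twin graph. Put $U=\operatorname{cl}(\varnothing)$ and $X_R=\{X_i:i\in R\}$. Two facts can be read off the definition.

- **(T1)** Every unobserved vertex with an observed descendant is a root.
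- **(T2)** $U$ consists of the $X_i$ with $i$ unaffected and ancestrally selected. The latent ancestors of $S^*$ are the $X_i^*,\epsilon_i$ with $i\in R$.

**Definition 2 (MAG; Richardson and Spirtes, 2002).** Distinct $a,b\in O$ are *adjacent* in the MAG if the DAG has an *inducing path* between them. This is a path whose interior non-colliders are latent and whose colliders lie in $\operatorname{an}(\{a,b\}\cup S^*)$. The edge has an arrowhead at $b$ (is *into* $b$) if $b\notin\operatorname{cl}(a)$, and a tail at $b$ otherwise. A triple $(a,c,b)$ is a *v-structure* if $a,b$ are nonadjacent and each has an edge into $c$.

Below, "adjacent" always refers to the MAG. For undirected graphs we say "joined".

### 3.2 The Markov Properties

Call $W\subseteq O$ *closed* if $\operatorname{cl}(W)=W$. A *sink* of a closed set $W$ is a vertex $v\in W$ with no child in $\operatorname{an}(W\cup S^*)$; equivalently, $W-v$ is closed. We use three immediate facts about sinks.

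- If $W_0\subsetneq W$ are closed, then $W$ has a sink outside $W_0$: take the last vertex of $W\setminus W_0$ in a topological order.
- The sinks of $\operatorname{cl}(Y)$ are the $v\in Y$ with $v\notin\operatorname{cl}(Y-v)$.
- Every MAG edge between a sink $v$ of $W$ and a vertex of $W-v$ is into $v$.

The *family* of a vertex consists of the vertex and its parents. The *moral graph* $m(W)$ is the undirected graph on $\operatorname{an}(W\cup S^*)$ obtained by making the family of each of these vertices a clique.

**Definition 3 (Link).** Two distinct vertices of a closed set $W$ are *linked in $W$* if $m(W)$ has a path between them whose interior vertices, if any, are all latent. Such a path is a *link*.

Links persist when $W$ grows. Our one outside ingredient is the following.

**Moralization criterion (Lauritzen et al., 1990).** For disjoint vertex sets $A,B,Z$ of a DAG, $Z$ d-separates $A$ from $B$ if and only if $Z$ meets every path from $A$ to $B$ in the moral graph of $\operatorname{an}(A\cup B\cup Z)$.

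For disjoint $A,B,C\subseteq O$, say that $C$ *separates* $A$ from $B$ if $C\cup S^*$ d-separates them. Cutting a moral path at its observed vertices gives:

> **(1)** Let $W=\operatorname{cl}(A\cup B\cup C)$. Then $C$ fails to separate $A$ from $B$ if and only if some sequence in $W\setminus C$ leads from $A$ to $B$ with consecutive terms linked in $W$.

In the same language, Definition 2 reads as follows (we check this in Appendix A.1):

> **(2)** $a$ and $b$ are adjacent if and only if they are linked in $\operatorname{cl}(a,b)$.

We can now make §2.3 precise. A *block* is a connected component of the subgraph of $m(U)$ induced by its latent vertices. For $j\in R$, let $\Lambda_j$ be the block containing $\epsilon_j$ and $X_j^*$, and put

$$Q(X_j)=\{\zeta\}\ \cup\ \{X_i: i\in R,\ \Lambda_i=\Lambda_j\}\ \cup\ \{u\in U: u\text{ is joined to }\Lambda_j\text{ in }m(U)\}.$$

For $v\in O\setminus X_R$, let $Q(v)$ be the set of observed parents of $v$.

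**Lemma 1 (Which vertices are linked to a sink?).** *Let $v$ be a sink of a closed set $W$, and let $u\in W-v$. Then*

$$u,v\text{ are linked in }W\iff u\in Q(v)\iff u,v\text{ are adjacent}.$$

For any $Y\subseteq O$, let $P(Y)$ be the undirected graph on $Y$ that joins $a$ and $b$ when they are adjacent, or when $(a,c,b)$ is a v-structure for some $c\in Y$. This graph grows with $Y$ and depends only on adjacencies and v-structures.

**Lemma 2 (When are two vertices linked?).** *Two vertices of a closed set $W$ are linked in $W$ if and only if they are joined in $P(W)$.*

**Example 2.** Take $1\to2\to3\to S_1$, the pest-control graph of Dai et al. For $I=\{3\}$ the only block is $\{\epsilon_3,X_3^*\}$, so $Q(X_3)=\{\zeta,X_2,X_3\}$ and $X_1,X_3$ are nonadjacent. For $I=\{1\}$ all six latent vertices form one block, so $X_1,X_3$ are adjacent. This is the dependence that the intervention creates. ∎

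### 3.3 Markov Equivalence Relations

By (1) and Lemma 2, a separation query on a set $T$ is decided in $P(\operatorname{cl}(T))$. Two models with the same $P$ may still have different closures. The last lemma shows that this does not matter.

**Lemma 3 (Do adjacencies and v-structures determine all separations?).** *If the MAGs of two twin graphs on $O$ have the same adjacencies and v-structures, then the twin graphs have the same separations.*

Consider collections of targets $\mathcal I=(I^{(0)},\dots,I^{(K)})$ and $\mathcal J=(J^{(0)},\dots,J^{(K)})$ with $I^{(0)}=J^{(0)}=\varnothing$. Let $\mathcal G,\mathcal H$ be DAGs on the same $[D]$, possibly with different selection vertices.

**Definition 4 (Markov equivalence; Dai et al., 2025).** Write $(\mathcal G,\mathcal I)\sim(\mathcal H,\mathcal J)$ if, for all disjoint $A,B,C\subseteq[D]$, their $k$-th twin graphs agree on:

- whether $X_C\cup\{\zeta\}$ separates $X_A$ from $X_B$, for $0\le k\le K$ (CIs within a setting);
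- whether $X_C$ separates $\zeta$ from $X_A$, for $1\le k\le K$ (invariances across settings).

**Theorem 1 (Graphical criterion; Theorem 2 of Dai et al., 2025).** *$(\mathcal G,\mathcal I)\sim(\mathcal H,\mathcal J)$ if and only if, for every $k=0,\dots,K$, the MAGs of $\mathcal G^{(I^{(k)})}$ and $\mathcal H^{(J^{(k)})}$ have the same adjacencies and v-structures.*

## 4 Algorithm: Soundness of CDIS

This section is an application and is not needed for Theorem 1. CDIS, recalled in Appendix B, applies the orientation rules of the FCI algorithm to each setting and passes orientations between settings. It also turns every edge $\circ\!\!\to$ into $\to$, although the MAG of a twin graph can have bidirected edges. The next lemma explains why this is safe.

**Lemma 4 (Which edges can be directed at will?).** *Let $\mathcal M$ be the MAG of $\mathcal G^{(I)}$, and let $<$ be any linear order on $X_R$. Form $\mathcal M^<$ by directing every edge within $X_R$ along $<$. Then $\mathcal M^<$ has no bidirected edge. It is the MAG of a DAG with selection vertices, and no latent vertices, that has the same separations as $\mathcal G^{(I)}$.*

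Let $\mathcal M_{\mathcal G}$ be the MAG of $\mathcal G$ on $[D]$. Identifying $i$ with $X_i$, it is the MAG of $\mathcal G^{(\varnothing)}$ without the isolated vertex $\zeta$.

**Theorem 2 (Soundness; Theorem 3 of Dai et al., 2025).** *Run CDIS with oracle tests on distributions generated by, and faithful to, $(\mathcal G,\mathcal I)$. Its output has the adjacencies of $\mathcal M_{\mathcal G}$, and all its non-circle marks agree with $\mathcal M_{\mathcal G}$. In particular:*

1. *if the output contains $i\to j$, then $\mathcal G$ contains $i\to j$ and $j$ is not ancestrally selected;*
2. *if the output contains the undirected edge $i-j$, then $i$ and $j$ are ancestrally selected.*

## 5 Conclusion and Limitations

The equivalence criterion rests on one property of twin graphs: a sink is linked only to vertices adjacent to it. Given that property, moralization and the deletion of a sink finish the proof.

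The property fails for general MAGs (Example 1), so the argument does not replace their equivalence theory. Theorem 2, like its original proof, also uses the soundness of the FCI rules that CDIS calls. We do not address whether CDIS is complete.

## Appendix A: Proofs of Main Results

### A.1 The Equivalence Criterion

**Proof of (2).** This standard fact is included for completeness. Put $V=\operatorname{an}(\{a,b\}\cup S^*)$. Every vertex of a path is an ancestor of an endpoint or of a collider. So an inducing path lies in $V$, and skipping its colliders gives a link.

Conversely, take a link and insert a common child from $V$ into each edge that is not an edge of the DAG. This gives a walk from $a$ to $b$ in $V$ whose interior non-colliders are latent. Cutting out a loop preserves this property, so a shortest such walk is an inducing path. ∎

**Proof of Lemma 1.** The first equivalence implies the second: apply it to $\operatorname{cl}(u,v)$, of which $v$ is also a sink, and use (2). To prove the first, note that a sink is joined in $m(W)$ exactly to its parents.

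*Suppose $v\notin X_R$.* If $v$ has a latent parent, it is a single $\epsilon_j$. By (T1) and (T2), the other child $X_j^*$ of $\epsilon_j$ is not in $m(W)$. So $\epsilon_j$ is joined only to the family of $v$, and the vertices linked to $v$ are its observed parents.

*Suppose $v=X_j$ with $j\in R$,* and put $\Lambda=\Lambda_j$. For an edge $p\to i$ of $\mathcal G$ with $i\in R$, the edge $\tilde X_p\to X_i^*$ shows:

> **(3)** If $p$ is affected, then $p\in R$ and $\Lambda_p=\Lambda_i$. Otherwise $X_p\in U$ is joined to $\Lambda_i$ in $m(U)$.

Apart from the families of $m(U)$, the only families of $m(W)$ that meet $\Lambda$ are those of vertices $X_i$ with $\Lambda_i=\Lambda$. By (3) these families, including that of $v$, lie in $\Lambda\cup Q(v)$. Hence every vertex joined to $\Lambda\cup\{v\}$ lies in $\Lambda\cup Q(v)\cup S^*$. So every link from $v$ ends in $Q(v)$.

For the converse, $\Lambda$ is connected, so it suffices to show that each member of $Q(v)\cap W$, including $v$, is joined to $\Lambda$ in $m(W)$. For members of $U$ this is the definition. A member $X_i$ of $X_R$ is joined to $\epsilon_i$. For $\zeta$, choose $i\in I$ with a directed path to $j$. Then $\Lambda_i=\Lambda$ by (3), and $X_i\in W$ because $W$ is closed. The family of $X_i$ joins $\zeta$ to $\epsilon_i$. ∎

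**Proof of Lemma 2.** *("If".)* Adjacent vertices are linked by (2). Let $(a,c,b)$ be a v-structure in $W$. Then $c$ is a sink of $\operatorname{cl}(a,b,c)\subseteq W$. In that closed set, links from $a$ and from $b$ reach $c$ through parents of $c$, which are equal or joined. Concatenating the two links and skipping $c$ shows that $a,b$ are linked.

*("Only if".)* Let $a,b$ be linked in $W$ and nonadjacent. Choose a minimal closed $W_0\subseteq W$ in which they are linked. By (2), $W_0\ne\operatorname{cl}(a,b)$, so $W_0$ has a sink $c\notin\operatorname{cl}(a,b)$. By minimality, the link uses an edge $xy$ that is absent from $m(W_0-c)$. By (T1), this edge lies in the family of $c$. Replacing it by $xc$ and $cy$ gives links from both $a$ and $b$ to $c$. By Lemma 1 both are adjacent to $c$, and both edges are into the sink $c$. Thus $(a,c,b)$ is a v-structure. ∎

**Proof of Lemma 3.** Call the MAGs $\mathcal M$ and $\mathcal M'$, and let primes refer to the second model. The graphs $P(Y)$ are common to both. Suppose that $C$ fails to separate $A$ from $B$ in the second model. By symmetry, it suffices to show that it fails in the first.

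Put $T=A\cup B\cup C$. Call a set $Y$ with $T\subseteq Y\subseteq O$ a *witness* if:

- **(i)** $P(Y)$ has a path from $A$ to $B$ that avoids $C$;
- **(ii)** each $v\in Y\setminus(T\cup U')$ has an edge $v\to c$ in $\mathcal M'$ with $c\in Y$.

The set $\operatorname{cl}'(T)$ is a witness. Condition (i) holds by (1) and Lemma 2. For (ii), take the vertex after $v$ on a directed path to $T$; it is observed by (T1).

Let $Y$ be a minimal witness. If $Y\subseteq\operatorname{cl}(T)$, the path in (i) lies in $P(\operatorname{cl}(T))$, and we are done by Lemma 2 and (1). Otherwise $\operatorname{cl}(Y)$ has a sink $v\notin\operatorname{cl}(T)$ in the first model, and $v\in Y\setminus T$. We show that $Y-v$ is a witness, contradicting minimality.

Let $N$ be the set of vertices of $Y$ adjacent to $v$. In $\mathcal M$, all edges between $N$ and $v$ are into $v$. Therefore:

> **(4)** Any two nonadjacent vertices of $N$ form a v-structure at $v$, in $\mathcal M$ and hence in $\mathcal M'$.

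*A child can take the place of $v$ in $\mathcal M'$.* Suppose some edge from $N$ is into $v$ in $\mathcal M'$. Then $v\notin U'$, so by (ii) we can fix $v\to c$ in $\mathcal M'$ with $c\in Y$. Let $a\in N$ be any vertex whose edge is into $v$ in $\mathcal M'$. Then $a\ne c$, and $(a,v,c)$ is not a v-structure, so $a,c$ are adjacent by (4). Their edge is into $c$, because $v\in\operatorname{cl}'(c)$ and $v\notin\operatorname{cl}'(a)$. If moreover $a\to v$, then $a\in\operatorname{cl}'(c)$, so $a\to c$.

It follows that $Y-v$ satisfies (ii), and that each v-structure $(a,v,b)$ in $Y$ yields a v-structure $(a,c,b)$ in $Y-v$. So $P(Y-v)$ keeps every edge of $P(Y)$ not incident to $v$. By (4), $N$ is a clique in it.

Finally, a vertex joined to $v$ in $P(Y)$ is linked to $v$ in $\operatorname{cl}(Y)$ by Lemma 2, so it lies in $N$ by Lemma 1. If the path in (i) passes through $v$, it can therefore skip $v$. Thus $Y-v$ satisfies (i). ∎

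**Proof of Theorem 1.** The "if" direction is Lemma 3, applied for each $k$.

For "only if", fix $k$. Call $C\subseteq O\setminus\{a,b\}$ *testable* for $a,b$ if $\zeta\in C\cup\{a,b\}$. By Definition 4, equivalent models agree on which testable sets separate. This includes $k=0$, where $\zeta$ is isolated in both. We recover adjacencies and v-structures from this information.

By (1) and (2), no set separates adjacent vertices. For nonadjacent $a,b$, the testable set

$$C_{ab}=(\operatorname{cl}(a,b)\cup\{\zeta\})\setminus\{a,b\}$$

separates them. This again follows from (1) and (2), since adding the root $\zeta$ to a closed set adds no moral edge. So $a,b$ are adjacent exactly when no testable set separates them.

Now let $c$ be adjacent to both of two nonadjacent vertices $a,b$. If $(a,c,b)$ is a v-structure, then no set containing $c$ separates $a$ from $b$, by Lemma 2 and (1). If it is not, then $c\in\operatorname{cl}(a,b)$, so $c\in C_{ab}$. Thus $(a,c,b)$ is a v-structure exactly when no testable separating set contains $c$. ∎

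### A.2 Soundness of CDIS

We first record two observations about a DAG with childless selection vertices $S$ and no latent vertices.

> **(5)** Its MAG consists of the undirected edges between observed vertices that share the family of a vertex in $\operatorname{an}(S)$, together with the DAG's edges into vertices outside $\operatorname{an}(S)$.

Indeed, by (2), $a,b$ are adjacent exactly when they share the family of some $z\in\operatorname{an}(\{a,b\}\cup S)$. If $z\notin\operatorname{an}(S)$, acyclicity forces $z\in\{a,b\}$.

Second, such a DAG may replace a twin graph in Lemmas 2 and 3. Their proofs use only two properties of twin graphs: (T1), and the fact that a vertex linked to a sink is adjacent to it. Here the first is vacuous, and the second holds because a sink is linked only to its parents.

**Proof of Lemma 4.** An edge of $\mathcal M$ within $U$ is undirected. For any other edge $uv$, the set $\operatorname{cl}(u,v)$ has a sink, say $v$, and $u\in Q(v)$ by Lemma 1. So the edge has one of three types:

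- **(α)** $u\to v$, where $v\notin U\cup X_R$ and $u$ is a parent of $v$ in the twin graph;
- **(β)** $u\to v$, where $v\in X_R$ and $u\in U\cup\{\zeta\}$;
- **(γ)** an edge within $X_R$, with $Q(u)=Q(v)$.

Hence $\mathcal M^<$ has no bidirected edge. Its directed edges follow one linear order: first $U$, then $\zeta$, then $X_R$ along $<$, then the rest in topological order.

If $u\in X_R$, every $w\in Q(u)-u$ is adjacent to $u$. To see this, apply Lemma 1 to a sink of $\operatorname{cl}(u,w)$. That sink is either $u$, or $w\in X_R$ with $Q(w)=Q(u)$.

Now let $uv$ have type (γ), and let another edge $wv$ be into $v$, in $\mathcal M$ or in $\mathcal M^<$. It has type (β) or (γ), so $w\in Q(v)=Q(u)$, and $w$ is adjacent to $u$. Thus no v-structure of either graph uses an edge of type (γ), and the two graphs have the same v-structures.

Replace each undirected edge of $\mathcal M^<$ by a new selection vertex that is a child of both ends. The result is a DAG in which all vertices of $U$ are roots. By (5) its MAG is $\mathcal M^<$. By Lemma 3 it has the same separations as $\mathcal G^{(I)}$. ∎

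**Proof of Theorem 2.** We use the rule-by-rule soundness of FCI (Spirtes et al., 1999; Zhang, 2008), in this form. Let $\mathcal M$ be the MAG of a DAG. Suppose a partially oriented graph has the adjacencies of $\mathcal M$, shows the arrowheads of all its v-structures, and has no non-circle mark that differs from $\mathcal M$. If the recorded separating sets are valid in the DAG, then each of the rules R1–R10 adds only marks of $\mathcal M$.

Let $\mathcal M_k$ be the MAG of the $k$-th twin graph. By (5), $\mathcal M_{\mathcal G}$ has two kinds of edge.

- A directed edge $i\to j$ belongs to $\mathcal G$, and $j$ is not ancestrally selected. It is therefore an edge $i\to j$ of every $\mathcal M_k^<$. We say that directed edges *persist*.
- An undirected edge $i-j$ has both ends ancestrally selected. In each twin graph, $\tilde X_i$ and $\tilde X_j$ are joined in $m(U)$. Extending this edge through $\epsilon_i$ and $\epsilon_j$ where needed links $X_i$ to $X_j$ in their closure.

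So every adjacency of $\mathcal M_{\mathcal G}$ appears in each $\mathcal M_k$, which justifies the pruning in Step 2. The theorem, including its two numbered claims, now follows from this invariant:

> Every non-circle mark of $\hat{\mathcal M}_0$ agrees with $\mathcal M_{\mathcal G}$. For $k\ge1$, every non-circle mark of $\hat{\mathcal M}_k$ agrees with $\mathcal M_k^<$ for **every** order $<$.

The outputs of FAS satisfy the invariant, since $\mathcal M_k^<$ and $\mathcal M_k$ share adjacencies and v-structures. Rules R1–R10 preserve it by Lemma 4. Turning $\circ\!\!\to$ into $\to$ preserves it because neither $\mathcal M_{\mathcal G}$ nor any $\mathcal M_k^<$ has a bidirected edge. Step 3.1 preserves it because directed edges persist and, by (α) and (β), all edges at $\zeta$ point away from $\zeta$.

It remains to check Step 3.2. In cases (a) and (d), persistence excludes both $i\to j$ and $j\to i$ from $\mathcal M_{\mathcal G}$. In case (b), persistence excludes $j\to i$, and the known tail at $j$ excludes $i\to j$. In these three cases the edge is therefore undirected.

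In case (c), $i$ is affected by $I^{(k)}$. Otherwise $\zeta$ would be isolated in $m(\operatorname{cl}(\zeta,X_i))$, hence independent of $X_i$ given selection, and the marginal of $X_i$ would not change. Persistence again excludes $j\to i$. If the edge were undirected in $\mathcal M_{\mathcal G}$, then $X_i\in X_R$ and $X_j\in U\cup X_R$. By (β), or by choosing $X_j<X_i$, some $\mathcal M_k^<$ would contain $j\to i$, contrary to the invariant. So the edge is $i\to j$. ∎

## Appendix B: Pseudocode for CDIS

This restates Algorithm 1 of Dai et al. (2025). Let $p^{(k)}$ be the distribution in setting $k$. A circle denotes an undetermined edge mark. With oracle tests, the standard adjacency search FAS returns the adjacencies of the relevant MAG and separating sets for its nonadjacent pairs. It marks the arrowheads of v-structures and leaves circles elsewhere. The routine FCI⁺ repeatedly applies rules R1–R10 of Zhang (2008) and turns $\circ\!\!\to$ into $\to$, until nothing changes.

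1. Set $\hat{\mathcal M}_0=\mathrm{FCI}^+(\mathrm{FAS}(p^{(0)}))$.
2. For $k\ge1$, set $\hat{\mathcal M}_k=\mathrm{FAS}(p^{(0)},p^{(k)})$ on $[D]\cup\{\zeta\}$. Pairs adjacent in $\hat{\mathcal M}_0$ may be kept without testing.
3. Repeat the following until Step 3.2 adds nothing, then return $\hat{\mathcal M}_0$.
   - **3.1.** For each $k\ge1$, copy every $i\to j$ of $\hat{\mathcal M}_0$ into $\hat{\mathcal M}_k$, direct all edges at $\zeta$ away from $\zeta$, and apply FCI⁺.
   - **3.2.** For each adjacent pair $i,j$ of $\hat{\mathcal M}_0$, orient its edge as:
     - (a) $i-j$, if some $\hat{\mathcal M}_k$ contains $i-j$;
     - (b) $i-j$, if some $\hat{\mathcal M}_k$ contains $i\to j$, and the edge in $\hat{\mathcal M}_0$ has a circle at $i$ and a tail at $j$;
     - (c) $i\to j$, if some $\hat{\mathcal M}_k$ contains $i\to j$ and $p^{(k)}(X_i)\ne p^{(0)}(X_i)$;
     - (d) $i-j$, if one $\hat{\mathcal M}_k$ contains $i\to j$ and another contains $j\to i$.
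   - **3.3.** Apply FCI⁺ to $\hat{\mathcal M}_0$.

## Appendix C: Related Work

**Twin graphs.** The closest work is Dai et al. (2025). Their Lemmas 4 and 5 contain the observation that paths through affected, ancestrally selected variables create adjacencies, which our blocks express. Lemma 1 adds that the links of a sink do not depend on the closed set around it. Dai et al. (2026) represent a related model of evolutionary selection by a DAG with added cliques, after first deriving its MAG. Our Lemma 4 is in the same spirit.

**Moral graphs and vertex deletion.** Proving equivalence by comparing moral graphs of ancestral sets goes back to Frydenberg (1990); see also Andersson et al. (1997). Sink elimination appears in Dor and Tarsi (1992). The step in Lemma 3 where a child takes over from a deleted vertex is closely related to the removable vertices of Mokhtarian et al. (2020) and Akbari et al. (2021). Replacing an undirected edge by a selected common child is the canonical DAG construction of Richardson and Spirtes (2002). We adapt these ideas without invoking the corresponding theorems.

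**Other equivalence criteria.** General MAGs can be compared through minimal collider paths (Zhao et al., 2005) or colliders with order (Ali et al., 2009). Meek and Sadeghi (2026) extend the former criterion to separable graphs. Adjacencies and v-structures also suffice for regression graphs (Wermuth and Sadeghi, 2011). Sadeghi (2011) derives that fact, and conditions for orienting away bidirected edges, from the general criteria. Those criteria give other routes to Theorem 1, but each imports the step that Lemmas 2 and 3 prove directly.
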